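# Mesocosms for Cellular MDPs

Claude

*Autonomous unpublished manuscript*

## Worst-Case Guarantees Transfer Between Population Sizes, with an Error That Does Not Grow over Time

**Abstract.** A cellular MDP consists of independent copies (cells) of one finite MDP, each receiving its own action. We consider regulations that depend only on the proportions of cells in each state–action pair and that must hold on every possible run. Given the transition graph of a cell, we prove that whatever $m$ cells can guarantee, $n$ cells can guarantee up to $C/\min\{m,n\}$ in total variation, at all times. The constant $C$ depends only on the size of one cell and is exponential in its number of states. No mixing or reversibility is assumed, and the regulation is otherwise arbitrary. The proof constructs a strictly submodular Lyapunov function for the cell's predecessor operator.

As a consequence, $\omega$-regular synthesis for all large populations at once is solvable in exponential time with any positive slack, whereas it is undecidable without slack. The least enforceable cap on simultaneously unsafe cells is $\alpha n+\mathrm O(1)$. For communicating aperiodic cells with a known graph and a known lower bound on non-zero probabilities, we also treat learning under convex invariants and concave Lipschitz rewards. In large populations that are able to comply, our agent never exceeds a slack $\varepsilon$ and approaches the safe optimum to within $\varepsilon$.

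# A Examples

**Mesocosms.** Åslund and Lomuscio (n.d.) study safe exploration in populations of independent, identical cells, such as islands, patients or users. Their shield verifies policies on the joint state space, which is exponential in the number of cells, and their experiments use three cells. One of their examples is the mesocosm, a small sealed ecosystem. We borrow the word for a small population that stands in for a large one.

Does a regulation that can be met in a mesocosm remain attainable at every scale? Does failure in the mesocosm prove failure at scale? For regulations on proportions that must hold on every run, both answers are yes up to a slack $\varepsilon$. A mesocosm of $\lceil C/\varepsilon\rceil$ cells works for all such regulations.

**Recommender Engines.** Suppose that at most 5% of users may ever be in an extreme state at once. Users react unpredictably, and some reactions are irreversible. A policy can coordinate users, for instance by holding some back while others are at risk. A larger population lets the policy divide users more finely, but it also allows more patterns of reactions.

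The usual arguments for comparing two sizes fail over an unbounded lifetime. Large deviations eventually occur, so concentration does not suffice. Copying another population's proportions can incur a new rounding error at every step, and without mixing nothing erases those errors. We show how to round so that they never accumulate.

# B Model and Results

**Cells.** A cell has a finite state set $S$, non-empty finite action sets $A(s)$ and a transition function $P$. Let $X$ be its set of state–action pairs. The *graph* of the cell is given by the option sets

$$N(s):=\{s\}\times A(s),\qquad N(s,a):=\{s':P(s'\mid s,a)>0\}.$$

A population of $n$ cells alternates between two *stages*. From a configuration in $S^n$, a policy that sees the whole history selects an action for each cell, giving a configuration in $X^n$. Each cell then moves independently according to $P$. Unless stated otherwise, all cells start in a state $s_0$.

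The *profile* of a configuration is its empirical distribution, on $S$ or on $X$. We compare profiles by the total variation distance $d(x,z):=\max_U\,(z(U)-x(U))$. Throughout,

$$C:=2|X|^2\,4^{|S|}.$$

**Regulations.** The *trace* of a run is its sequence $y_0,y_1,\dots$ of profiles in $\Delta(X)$. A *regulation* $\Phi$ is any set of sequences in $\Delta(X)$. We say that $n$ cells *enforce* $\Phi$ if, under some policy, every possible run has its trace in $\Phi$. This depends only on the graph.

The relaxation $\Phi^\varepsilon$ consists of the sequences that stay within distance $\varepsilon$ of some member of $\Phi$ at every time. For $K\subseteq\Delta(X)$, the set $K^\varepsilon$ consists of the points within $\varepsilon$ of a point of $K$. The invariant $\Box K$ requires $y_t\in K$ for all $t$.

**Theorem 1** (Shadowing)**.** *Assume: $m$ simulated cells and $n$ real cells have the same known graph. They start at the same stage, with profiles at distance $d_0$. Then, there is an online procedure that*

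1. *answers any actions of the simulated cells with actions for the real cells, and*
2. *answers any possible outcomes for the real cells with possible outcomes for the simulated cells,*

*such that the two profiles are always within distance $d_0+C/\min\{m,n\}$. After solving one linear programme of size $2^{\mathrm O(|X|)}$, it uses $(m+n)2^{\mathrm O(|X|)}$ arithmetic operations per time step.*

**Corollary 1.1** (Transfer)**.** *For every regulation $\Phi$ and all $m,n\ge1$, if $m$ cells enforce $\Phi$, then $n$ cells enforce $\Phi^{C/\min\{m,n\}}$.*

**Corollary 1.2** (Safe Capacity)**.** *Fix a set of unsafe states. Let $k(n)$ be the least $k$ such that $n$ cells can enforce that at most $k$ are unsafe at any one time. Then, there is an $\alpha$ with $\alpha n\le k(n)\le\alpha n+C$ for all $n$.*

**Corollary 1.3** (Bounded Horizon)**.** *Let $m=\lceil C/\varepsilon\rceil$. If some population of at least $m$ cells can guarantee $y_t\in K$ for all $t<(m+1)^{|S|}$, then every population of at least $m$ cells enforces $\Box K^{2\varepsilon}$.*

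**Theorem 2** (Synthesis)**.** *Assume: The input is a graph, a rational $\varepsilon>0$ in binary, and a nondeterministic Büchi automaton for $\Phi$. Its transitions are guarded by Boolean combinations of rational linear inequalities in the profile. Let $m=\lceil C/\varepsilon\rceil$. Then, an exponential-time algorithm either*

1. *returns one finite controller with which every population of at least $m$ cells enforces $\Phi^{2\varepsilon}$, or*
2. *correctly reports that no population of at least $m$ cells enforces $\Phi$.*

**Rewards.** Let the reward at time $t$ be $f(y_t)$. The *safe optimum* $\rho_n$ is the least number with the following property: under every policy for $n$ cells, almost every run satisfying $\Box K$ has $\limsup_T\frac1T\sum_{t<T}f(y_t)\le\rho_n$. This benchmark includes the compliant runs of policies that comply only with some probability.

**Theorem 3** (Convergence)**.** *Assume: For some $L$, every state can reach every state in exactly $L$ steps. All non-zero transition probabilities are at least $p$. The set $K$ is convex, and $f:\Delta(X)\to[0,1]$ is concave and 1-Lipschitz. The agent knows the graph, $p$, $K$ and $f$, but not $P$.*

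*Then, for each $\varepsilon\in(0,1)$, there are $n_0$ and $c$, depending only on the graph, $p$ and $\varepsilon$, with the following property. If $n\ge n_0$ cells can enforce $\Box K$, then* BLOCK-UCRL *with confidence parameter $\delta\in(0,1)$ enforces $\Box K^\varepsilon$. Moreover, for each $T\ge2$, with probability $\ge1-\delta$,*

$$\sum_{t<T}f(y_t)\ \ge\ T(\rho_n-\varepsilon)-c\sqrt{T\log(nT/\delta)}.$$

# C Algorithms

**PE-UCRL.** Åslund and Lomuscio combine UCRL2 (Jaksch, Ortner, and Auer 2010) with a shield (cf. Alshiekh et al. 2018) that admits a new policy cell by cell. Their running time and regret bounds are polynomial in $|S|^n$. Their agent handles probabilistic constraints and learns side-effects from reports, which ours does not. We take from them the model and the idea of confining risk to a pilot.

**Counting Constraints.** The closest work is by Nilsson and Ozay (2020). They enforce caps on identical subsystems over an infinite horizon, using linear programming and rounding. Their finite model is deterministic, so a prefix followed by cycles can be scheduled in advance. Disturbances are absorbed by a stability assumption. In our setting, outcomes branch without any stability, and rounding must be done online.

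**Cutoffs.** Reducing all system sizes to a bounded one is a standard aim of parameterised verification (Emerson and Namjoshi 1995; Kouvaros and Lomuscio 2016). Bertrand et al. (2019) solve a population game in which all cells receive the same action and must reach a target together. Its exact cutoff can be doubly exponential. We allow separate actions and arbitrary regulations on proportions, at the price of slack. To our knowledge, no approximate cutoff was known for this setting.

**Mean-Field Approximations.** Gast, Gaujal, and Le Boudec (2012) approximate expected rewards, and Fu and Dubey (2026) treat aggregate chance constraints. Both work over a finite horizon and rely on typical outcomes. Cosson and Massoulié (2024) round a fractional strategy online to a bounded team, in metrical task systems. Their agents can move deterministically between any two points, so a rounding error can always be undone at a cost.

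**SHADOW.** Our procedure maintains an approximate alternating simulation (Alur et al. 1998; Pola and Tabuada 2009). Let $x$ be the simulated profile and $z$ the real one. The invariant is

$$z(U)\le x(U)+\theta(U)\quad\text{for all }U,\qquad\text{where }\theta(U):=d_0+\frac{h(U)}{\min\{m,n\}}.\tag{C.1}$$

Here $U$ ranges over the subsets of $S$ or of $X$, according to the stage, and $h$ is supplied by Lemma 1. Simulated outcomes are chosen rather than sampled. This is legitimate because the simulated policy complies on every run.

> **Algorithm C.1: SHADOW**
>
> **for** each time step **do**
> 1. Obtain the simulated actions. Let $x$ be the resulting profile.
> 2. Choose the real actions by SELECT, with $F(U)=n\,(x(U)+\theta(U))$.
> 3. Observe the real outcomes. Let $z$ be the resulting profile.
> 4. Choose the simulated outcomes by SELECT, with $F(V)=m\,(z(V)+\theta(S\setminus V))$.
>
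> **SELECT.** Give each cell the list of its options. While some list has two or more entries, delete one of them so that, for every $U$, at most $F(U)$ lists are contained in $U$. Return the remaining entries.

**BLOCK-UCRL.** Let $\eta=\varepsilon/7$ and $q=\lceil1/\eta\rceil$. The group size $m\ge C/\eta$ is fixed in the proof of Theorem 3. Divide the population into *blocks*, each consisting of $q$ *groups* of $m$ cells. Fewer than $qm$ cells are left over, and they act arbitrarily.

A group's joint action is *viable* if, beginning with that action, the group can enforce $\Box K^{5\eta}$ on its own profile. A group is viable if it has a viable action. The shield allows at most one group per block, the pilot, to take a non-viable action at each step.

A viable action leaves its group viable. Hence the block configurations with at most one non-viable group form a finite MDP $\mathcal B$ with a known graph. Its reward is $f$ of the block's profile. Each block takes uniformly random allowed actions until it enters a bottom strongly connected component of $\mathcal B$. There it runs UCRL2 with confidence parameter $\delta/(2n)$.

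# D Proofs

**Definition D.1** (Predecessors)**.** Let $\mathcal L$ be the disjoint union of the two *layers* $2^S$ and $2^X$. Write $U\parallel V$ if $U$ and $V$ are in the same layer and neither contains the other. Define

$$\operatorname{pre}U:=\begin{cases}\{s\in S:N(s)\subseteq U\}&\text{for }U\subseteq X,\\ \{v\in X:N(v)\cap U\ne\emptyset\}&\text{for }U\subseteq S.\end{cases}$$

Thus $\operatorname{pre}U$ contains the positions from which the agent cannot rule out entering $U$ next. The map exchanges the layers and preserves inclusion.

**Lemma 1** (Submodular Lyapunov Function)**.** *There is a function $h:\mathcal L\to[0,C]$ such that*

$$h(U)+h(V)\ge h(U\cap V)+h(U\cup V)+1\quad\text{whenever }U\parallel V,\tag{D.1}$$

$$h(\operatorname{pre}U)\le h(U)\quad\text{for all }U.\tag{D.2}$$

*Proof.* Suppose that these linear inequalities have no solution in $[0,C]^{\mathcal L}$. Let $e_U$ denote the unit vectors of $\mathbb R^{\mathcal L}$. Farkas' lemma gives multipliers $w_{UV}\ge0$ for (D.1) and $\lambda_U\ge0$ for (D.2) with the following property. If

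$$u:=\sum w_{UV}(e_U+e_V-e_{U\cap V}-e_{U\cup V}),\qquad \lambda':=\sum\lambda_Ue_{\operatorname{pre}U},\qquad b:=u+\lambda-\lambda',$$

then $\langle b,h\rangle<w:=\sum w_{UV}$ for all $h\in[0,C]^{\mathcal L}$.

Write $\beta:=\|b^+\|_1$ and $\gamma:=\|u^+\|_1$, where $^+$ denotes the positive part. Maximising over $h$ gives

$$C\beta<w.\tag{D.3}$$

Both $b$ and $u$ have coordinate sum zero, so $\|b\|_1=2\beta$ and $\|u\|_1=2\gamma$. The image of $\operatorname{pre}$ has at most $2^{|S|}$ elements in each layer, so at most $M:=2^{|S|+1}$ in total. We contradict (D.3) in four steps.

(1) *Bounding $w$.* Let $g(U):=|U|(|X|-|U|)/2$, which lies in $[0,|X|^2/8]$ on both layers. For $U\parallel V$,

$$g(U)+g(V)-g(U\cap V)-g(U\cup V)=|U\setminus V|\,|V\setminus U|\ge1.$$

Therefore $w\le\langle u,g\rangle\le\gamma|X|^2/8$.

(2) *Bounding $\lambda$.* Regard $\lambda_U$ as a flow on the arc $U\to\operatorname{pre}U$. Its net outflow is $\lambda-\lambda'=b-u$. Removing flow around a cycle changes neither $b$ nor $u$, so we may assume that the flow is acyclic. It then decomposes into simple paths of total weight $\|b-u\|_1/2\le\beta+\gamma$. Every vertex of a path except the first lies in the image of $\operatorname{pre}$, so each path has at most $M$ arcs. Hence

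$$\|\lambda'\|_1=\|\lambda\|_1\le M(\beta+\gamma).$$

(3) *Counting incomparable pairs from above.* Define the symmetric bilinear form

$$Q(\mu,\nu):=\sum_{(U,V):\,U\parallel V}\mu_U\nu_V,$$

and put $\nu:=\lambda+\lambda'$. If $\operatorname{pre}U\parallel\operatorname{pre}V$, then $U\parallel V$. Consequently,

$$Q(\lambda-\lambda',\nu)=Q(\lambda,\lambda)-Q(\lambda',\lambda')\ge0.$$

With Step (2), this gives

$$Q(u,\nu)\le Q(b,\nu)\le\beta\|\nu\|_1\le2M\beta(\beta+\gamma).\tag{D.4}$$

(4) *Counting them from below.* We use a standard observation from uncrossing arguments (see Schrijver 2003). For $U\parallel V$ and any $Z\in\mathcal L$,

$$Q(e_U+e_V-e_{U\cap V}-e_{U\cup V},\,e_Z)\ge\mathbf 1[Z\in\{U,V\}].$$

Only sets $Z$ in the same layer matter. If $Z$ is comparable with one of $U,V$, it is comparable with one of $U\cap V,U\cup V$. If it is comparable with both, then it lies below both or above both, so it is comparable with $U\cap V$ and with $U\cup V$. If $Z$ equals $U$ or $V$, the left-hand side is $1$.

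Summing these inequalities gives

$$Q(u,\nu)\ge\sum w_{UV}(\nu_U+\nu_V)\ge\langle u^+,\nu\rangle.$$

Let $r:=\min\{u^+,\lambda'\}$ coordinatewise. Since $u=b+\lambda'-\lambda$, we have $u^+\le b^++\lambda'$. Hence $r\ge u^+-b^+$ and $\|r\|_1\ge\gamma-\beta$. The vector $r$ is supported on the image of $\operatorname{pre}$. If $\gamma>\beta$, Cauchy–Schwarz therefore yields

$$Q(u,\nu)\ge\|r\|_2^2\ge\frac{(\gamma-\beta)^2}{M}\ge\frac{(\gamma-3\beta)(\gamma+\beta)}{M}.$$

Comparing with (D.4) gives $\gamma\le(2M^2+3)\beta$, which also holds if $\gamma\le\beta$. By Step (1),

$$w\le(4^{|S|}+\tfrac38)|X|^2\beta\le C\beta,$$

contradicting (D.3). □

The next lemma is a form of Welsh's (1971) extension of Hall's theorem, proved by the deletion argument of Rado (1967). The margin in (D.1) replaces the usual assumption that $F$ is integer-valued.

**Lemma 2** (Selection)**.** *Assume: $N_1,\dots,N_k$ are non-empty subsets of a finite set $Y$. The function $F:2^Y\to\mathbb R$ satisfies (D.1) in place of $h$. For all $U\subseteq Y$,*

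$$\kappa(U):=|\{i:N_i\subseteq U\}|\le F(U).$$

*Then,* SELECT *returns $v_i\in N_i$ with $|\{i:v_i\in U\}|\le F(U)$ for all $U$.*

*Proof.* It suffices to show that, of two distinct entries $v,v'$ of a list $N_i$, one can be deleted while preserving $\kappa\le F$. Suppose that neither can. Then there are sets $U,V$ with

$$N_i\setminus U=\{v\},\quad N_i\setminus V=\{v'\},\quad\kappa(U)+1>F(U),\quad\kappa(V)+1>F(V).$$

In particular, $U\parallel V$. Every list contributes at least as much to $\kappa(U\cap V)+\kappa(U\cup V)$ as to $\kappa(U)+\kappa(V)$, and $N_i$ contributes one more. Thus

$$\kappa(U\cap V)+\kappa(U\cup V)\ge\kappa(U)+\kappa(V)+1>F(U)+F(V)-1\ge F(U\cap V)+F(U\cup V).$$

This contradicts $\kappa\le F$. □

**(Restated) Theorem 1** (Shadowing)**.** *For populations with the same known graph and initial distance $d_0$,* SHADOW *keeps the distance at most $d_0+C/\min\{m,n\}$, using $(m+n)2^{\mathrm O(|X|)}$ operations per step.*

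*Proof.* Take $h$ from Lemma 1. The invariant (C.1) holds initially because $h\ge0$. It implies the distance bound because $h\le C$. We show that both stages preserve it, using primes for the profiles after a move.

*Actions.* The simulated cells have moved from $x$ to $x'$. The function $F(U)=n(x'(U)+\theta(U))$ satisfies (D.1), because $x'$ is additive and $n/\min\{m,n\}\ge1$. The number of real cells with all their options in $U$ is

$$n\,z(\operatorname{pre}U)\le n\big(x(\operatorname{pre}U)+\theta(\operatorname{pre}U)\big)\le F(U).$$

The last step uses (D.2) and the fact that every simulated cell in $\operatorname{pre}U$ has entered $U$. Lemma 2 gives real actions with $z'(U)\le x'(U)+\theta(U)$ for all $U$.

*Outcomes.* The real cells have moved from $z$ to $z'$. For $V\subseteq S$, write $U=S\setminus V$. The function $F(V)=m(z'(V)+\theta(U))$ satisfies (D.1), because complementation preserves $\parallel$ and exchanges union with intersection. A cell has all its successors in $V$ exactly when it is outside $\operatorname{pre}U$. The number of such simulated cells is

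$$m\big(1-x(\operatorname{pre}U)\big)\le m\big(1-z(\operatorname{pre}U)+\theta(\operatorname{pre}U)\big)\le F(V).$$

The last step uses (D.2) and the fact that every real cell outside $\operatorname{pre}U$ has entered $V$. Lemma 2 gives simulated outcomes with $x'(V)\le z'(V)+\theta(U)$. Taking complements gives (C.1).

Finally, (D.1) and (D.2) form a linear programme of size $2^{\mathrm O(|X|)}$. If the counts $\kappa(U)$ are stored, SELECT spends $2^{\mathrm O(|X|)}$ operations on each cell. □

*Proof of Corollary 1.1.* Run the policy that enforces $\Phi$ on the simulated cells, with $d_0=0$. The simulated run is a possible run of that policy, so its trace is in $\Phi$. □

*Proof of Corollary 1.2.* Controlling two populations separately shows that $k$ is subadditive. By Fekete's lemma, $k(m)/m\to\alpha:=\inf_mk(m)/m$, which gives the lower bound. For $m\ge n$, Corollary 1.1 gives $k(n)/n\le k(m)/m+C/n$. Let $m\to\infty$. □

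*Proof of Corollary 1.3.* Let $H=(m+1)^{|S|}$. Let $Z_j$ be the set of state profiles from which $m$ cells can guarantee $K^\varepsilon$ for $j$ steps. These sets decrease, each determines the next, and $|Z_0|\le H$. So $Z_H=Z_{H+1}$, and $\Box K^\varepsilon$ can be enforced from $Z_H$. Corollary 1.1 places the initial profile in $Z_H$. A second application transfers the guarantee to every $n\ge m$. □

**(Restated) Theorem 2** (Synthesis)**.** *For a Büchi regulation with linear guards, one can in exponential time either enforce $\Phi^{2\varepsilon}$ for all $n\ge m=\lceil C/\varepsilon\rceil$, or certify that no $n\ge m$ cells enforce $\Phi$.*

*Proof.* We decide whether $m$ cells enforce $\Phi^\varepsilon$. If they do, their policy together with SHADOW enforces $\Phi^{2\varepsilon}$ for all $n\ge m$. If they do not, Corollary 1.1 shows that no $n\ge m$ cells enforce $\Phi$.

By symmetry, the game for $m$ cells can be played on profiles. Its moves can be listed by enumerating how many cells take each edge of the graph. Since $\log m$ is polynomial in the input size, this takes exponential time.

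Replacing each guard by its $\varepsilon$-neighbourhood gives a Büchi automaton for $\Phi^\varepsilon$. Whether a profile satisfies a relaxed guard is decided by one linear feasibility problem for each truth assignment to the guard's inequalities.

A Büchi automaton with $k$ states can be converted to a deterministic parity automaton with $2^{\mathrm O(k\log k)}$ states and $\mathrm O(k)$ priorities (Piterman 2007). The product is therefore a parity game of exponential size $G$. It can be solved, with a positional strategy, in time $G^{\mathrm O(k)}$ (Zielonka 1998). This is exponential in the input size. □

**Definition D.2** (Stationarity)**.** A distribution $y\in\Delta(X)$ is stationary if $\sum_ay(s',a)=\sum_{v\in X}y(v)P(s'\mid v)$ for all $s'\in S$.

**Lemma 3** (Viable Optimum)**.** *Assume: $K$ is convex, $f$ is concave and continuous, $n$ cells enforce $\Box K$, and $m\ge C/\eta$. Then, there is a stationary $y^*$ with $f(y^*)\ge\rho_n$ such that every group action whose profile is within $3\eta$ of $y^*$ is viable.*

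*Proof.* Let $W$ be the finite set of $n$-cell profiles on $X$ from which $\Box K$ can be enforced. From a profile outside $W$, suitable outcomes force a violation within a bounded number of steps, whatever the policy. The conditional probability of such a violation is thus bounded away from zero. So almost every run satisfying $\Box K$ has only finitely many profiles outside $W$.

The differences $\sum_ay_{t+1}(s',a)-\sum_vy_t(v)P(s'\mid v)$ are bounded martingale differences. Hence, almost surely, every limit point of $\frac1T\sum_{t<T}y_t$ is stationary. On almost every compliant run, these limit points lie in the compact set of stationary points of $\operatorname{conv}W$. That set is non-empty because a compliant policy exists. Let $y^*$ maximise $f$ on it. Concavity gives $\rho_n\le f(y^*)$.

Choose a rational convex combination of points of $W$ within $\eta$ of $y^*$. It is the profile of $j$ populations of $n$ cells, each with a profile in $W$, and we may take $jn\ge m$. Controlled separately, they jointly enforce $\Box K$, because $K$ is convex. Apply Theorem 1 with these $jn$ cells simulated, the group real, and $d_0\le4\eta$. The group then enforces $\Box K^{5\eta}$. □

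**(Restated) Theorem 3** (Convergence)**.** *Under the assumptions in Section B,* BLOCK-UCRL *enforces $\Box K^\varepsilon$. With probability $\ge1-\delta$, its reward over $T$ steps is at least $T(\rho_n-\varepsilon)-c\sqrt{T\log(nT/\delta)}$.*

*Proof.* A *constant* here depends only on the graph, $p$ and $\varepsilon$.

(1) *Parameters.* Let $y^\circ$ be the stationary distribution on $X$ of the uniformly random policy. Its entries are at least $(p/|X|)^L/|X|$. For any stationary $y^*$, put $\tilde y=(1-\eta)y^*+\eta y^\circ$, and define a one-cell policy by $\pi(a\mid s)\propto\tilde y(s,a)$.

Under $\pi$, the chain on $X$ has stationary distribution $\tilde y$. All its $(L+1)$-step probabilities exceed a positive constant. So there is a constant $\tau$ such that, from any start, its law after $\tau$ or more steps is within $\eta$ of $\tilde y$.

Let $m$ cells follow $\pi$ independently. By Hoeffding's inequality and a union bound over subsets of $X$, their profile at any given time $t\ge\tau$ is within $3\eta$ of $y^*$, except with probability at most $\zeta:=2^{|X|}e^{-2m\eta^2}$. Fix a constant $m\ge C/\eta$ with $(q+1)(q\tau+1)\zeta\le\eta$, and let $n_0=\lceil qm/\eta\rceil$. From now on, $y^*$ is the point from Lemma 3.

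(2) *Safety.* By Corollary 1.1, all groups are initially viable. At each step, at least $q-1$ groups of each block have profiles in the convex set $K^{5\eta}$. So each block's profile is in $K^{6\eta}$. The left-over cells are at most a fraction $\eta$ of the population. The overall profile is therefore in $K^{7\eta}=K^\varepsilon$.

(3) *A good policy in $\mathcal B$.* We show that gain at least $\rho_n-4\eta$ is attainable from every state of $\mathcal B$. Divide time into slots of length $\tau$, and schedule the groups as pilots in cyclic order. If some group is non-viable at the start of a slot, it is that slot's pilot instead.

At each step, every cell draws an action from $\pi$. The pilot plays its draw. Any other group plays its draw if that is viable, and some viable action otherwise. The shield allows this policy.

Call a slot *good* if its pilot's draws are within $3\eta$ of $y^*$ at all times from $\tau$ to $(q+1)\tau$ after the slot begins. Such draws are viable by Lemma 3. The group therefore follows $\pi$ exactly until the first failure in this window. By Step (1), a slot is good with probability at least $1-(q\tau+1)\zeta$.

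After a good slot, all groups are viable, so the next pilot is the scheduled one. Suppose that the $q+1$ slots before the current one are good, which has probability at least $1-\eta$. Then each group was the pilot in one of the last $q$ slots, and its window covers the current time. The block's profile is thus within $3\eta$ of $y^*$. After the first $q+1$ slots, the expected reward per step is at least $f(y^*)-4\eta\ge\rho_n-4\eta$.

(4) *Learning.* The MDP $\mathcal B$ has at most $|X|^{qm}$ state–action pairs, and its non-zero probabilities are at least $p^{qm}$. A block therefore enters a bottom component within a constant times $\log(2n/\delta)$ steps, with probability at least $1-\delta/(2n)$. That component is a communicating MDP whose size and diameter are bounded by constants. By Step (3), its optimal gain is at least $\rho_n-4\eta$.

With $S'$ states, $A'$ actions and diameter $D$, UCRL2 has regret at most $34DS'\sqrt{A'T\log(T/\delta')}$ with probability at least $1-\delta'$ (Jaksch, Ortner, and Auer 2010, Theorem 2). An entry time $t_0$ costs at most $\min\{T,t_0\}\le\sqrt{Tt_0}$. By a union bound, with probability at least $1-\delta$, every block earns at least

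$$T(\rho_n-4\eta)-c\sqrt{T\log(nT/\delta)}.$$

Since $f$ is concave and 1-Lipschitz, the population's reward at each step is at least the average of the block rewards minus $\eta$. □

# E Environments

The following environments show the limits of the results.

**Two-sink variant.** A cell chooses between two absorbing states. With $2n$ cells, one can send exactly one cell to the first. With $n$ cells, that proportion is missed by at least $1/(2n)$. Hence the order $1/\min\{m,n\}$ in Corollary 1.1 is optimal.

**Common-shock variant.** Corollary 1.1 fails if the cells share a single coin. There are four places: *pool*, *gate*, *left* and *right*, the last two absorbing. Cells start in the pool, where they may wait or enter the gate. At each step, one coin is tossed for the whole population. Every cell records the latest toss in its state, and cells at the gate move left or right accordingly.

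Let $\Phi$ be the set of traces obtained when $2n$ cells enter the gate one per step. Against any policy for $n$ cells, let the coin show left exactly when the gate is occupied. This happens at most $n$ times, and no cell reaches *right*. Any trace in $\Phi$ that stays at distance less than $1$ records the same tosses. In that trace, at least half of the cells reach *right*. So, for every $n$, the regulation $\Phi$ is enforced by $2n$ cells, while $n$ cells cannot enforce $\Phi^\varepsilon$ for any $\varepsilon<1/2$.

**Counter variant.** Without slack, the problem in Theorem 2 is undecidable, even for invariants and deterministic cells. The argument is a standard one in the spirit of Apt and Kozen (1986).

Fix a two-counter machine. The cell's states are $s_0$, *idle*, *spent*, $c_1$, $c_2$ and the machine's control states. An action names the next state. Let $K$ allow three kinds of profile.

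1. All mass is in $s_0$. A positive part moves to the initial control state, and the rest moves to *idle*.
2. Exactly one control state is occupied. It is non-halting and has mass $\mu>0$. This mass moves to the control state prescribed by the machine, where counter $j$ is zero if and only if $c_j$ is empty. Mass exactly $\mu$ moves from *idle* to $c_j$ for an increment, or back for a decrement. A further mass $\mu$ moves from *idle* to *spent*. Everything else stays.
3. The halting state is occupied, and nothing moves.

These conditions are Boolean combinations of linear inequalities. A compliant run simulates the machine, with counter $j$ equal to the mass of $c_j$ divided by $\mu$. It spends at least one cell per instruction. If the machine halts, all sufficiently large populations enforce $\Box K$. Otherwise none does. Halting is undecidable for these machines (Minsky 1967).

# F Additional Results

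**Cells That Can Stay.** In one natural case, the constant is polynomial.

**Proposition F.1.** *Assume: Every state $s$ has an action $\mathit{stay}$ with $N(s,\mathit{stay})=\{s\}$. Then, Lemma 1, and hence all results of Section B, hold with $C=2|X|^2|S|^2$.*

*Proof.* For $U\subseteq X$, let $\sigma U:=\{s:(s,\mathit{stay})\in U\}$. The map $\sigma$ preserves unions and intersections. Also, $\operatorname{pre}U\subseteq\sigma U$, and $\sigma\operatorname{pre}V=V$ for $V\subseteq S$.

Let $\varphi(V):=|X|^2|V|(2|S|-|V|)/2$. It satisfies (D.1) with margin $|X|^2$, and it grows by at least $|X|^2/2$ with each added element. With $g$ from Lemma 1, define

$$h(U):=\varphi(\sigma U)+g(U)+\tfrac{|X|}2\,|U\mathbin{\triangle}\operatorname{pre}\sigma U|,\qquad h(V):=\varphi(V)+g(\operatorname{pre}V),$$

for $U\subseteq X$ and $V\subseteq S$. These values lie in $[0,2|X|^2|S|^2]$.

For (D.2), note first that $h(\operatorname{pre}V)=h(V)$. If $\operatorname{pre}U=\sigma U$, then $h(\operatorname{pre}U)\le h(U)$ because $g$ changes by at most $|X|/2$ per element. Otherwise, $\varphi(\sigma U)-\varphi(\operatorname{pre}U)\ge|X|^2/2\ge\max g$, with the same conclusion.

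For (D.1) on $2^S$, the term $\varphi$ contributes at least $|X|^2$, and the $g$ terms cost at most $|X|^2/4$. Incomparable sets exist only if $|X|\ge2$, so this suffices.

Now let $U\parallel U'$ in $2^X$. The term $g$ contributes at least $1$. If $\sigma U\parallel\sigma U'$, then $\varphi$ contributes at least $|X|^2$, and the last term costs at most that much. Otherwise, say $\sigma U\subseteq\sigma U'$. Then $\varphi$ contributes zero, and $Z:=\operatorname{pre}\sigma U\subseteq Z':=\operatorname{pre}\sigma U'$. Checking each element gives

$$|U\triangle Z|+|U'\triangle Z'|\ge|(U\cap U')\triangle Z|+|(U\cup U')\triangle Z'|,$$

so the last term costs nothing. □

**Limitations.** We do not know whether $C$ can be made polynomial for all cells. The transfer concerns guarantees that hold on every run, and it does not cover general PCTL probability thresholds. Theorem 3 takes the graph and the regulation as known, and its constants, although independent of $n$, are large.

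## References

Alshiekh, M.; Bloem, R.; Ehlers, R.; Könighofer, B.; Niekum, S.; and Topcu, U. 2018. Safe Reinforcement Learning via Shielding. In *AAAI*.

Alur, R.; Henzinger, T. A.; Kupferman, O.; and Vardi, M. Y. 1998. Alternating Refinement Relations. In *CONCUR*.

Apt, K. R.; and Kozen, D. C. 1986. Limits for Automatic Verification of Finite-State Concurrent Systems. *Inf. Process. Lett.*, 22(6).

Åslund, C. H.; and Lomuscio, A. n.d. Pilot Experimentation for Safe Exploration and Side-Effects Avoidance: Technical Appendix. Imperial College London.

Bertrand, N.; Dewaskar, M.; Genest, B.; Gimbert, H.; and Godbole, A. A. 2019. Controlling a Population. *Log. Methods Comput. Sci.*, 15(3).

Cosson, R.; and Massoulié, L. 2024. Barely Random Algorithms and Collective Metrical Task Systems. arXiv:2403.11267.

Emerson, E. A.; and Namjoshi, K. S. 1995. Reasoning about Rings. In *POPL*.

Fu, J.; and Dubey, A. 2026. Policy Synthesis for Finite Populations of MDP Agents under Aggregate Reach-Avoid Chance Constraints. arXiv:2610.12028.

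Gast, N.; Gaujal, B.; and Le Boudec, J.-Y. 2012. Mean Field for Markov Decision Processes: From Discrete to Continuous Optimization. *IEEE Trans. Autom. Control*, 57(9).

Jaksch, T.; Ortner, R.; and Auer, P. 2010. Near-optimal Regret Bounds for Reinforcement Learning. *J. Mach. Learn. Res.*, 11: 1563–1600.

Kouvaros, P.; and Lomuscio, A. 2016. Parameterised Verification for Multi-Agent Systems. *Artif. Intell.*, 234.

Minsky, M. L. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Nilsson, P.; and Ozay, N. 2020. Control Synthesis for Permutation-Symmetric High-Dimensional Systems with Counting Constraints. *IEEE Trans. Autom. Control*, 65(2). arXiv:1706.07863.

Piterman, N. 2007. From Nondeterministic Büchi and Streett Automata to Deterministic Parity Automata. *Log. Methods Comput. Sci.*, 3(3).

Pola, G.; and Tabuada, P. 2009. Symbolic Models for Nonlinear Control Systems: Alternating Approximate Bisimulations. *SIAM J. Control Optim.*, 48(2).

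Rado, R. 1967. Note on the Transfinite Case of Hall's Theorem on Representatives. *J. London Math. Soc.*, 42.

Schrijver, A. 2003. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

Welsh, D. J. A. 1971. Generalized Versions of Hall's Theorem. *J. Combin. Theory Ser. B*, 10.

Zielonka, W. 1998. Infinite Games on Finitely Coloured Graphs with Applications to Automata on Infinite Trees. *Theor. Comput. Sci.*, 200.
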